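# Reasoning Shortcut Awareness under Independence: A Proof by One Coin Flip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurosymbolic predictors with conditionally independent concepts can rarely express uncertainty over reasoning shortcuts. Van Krieken et al. (2025) made this exact: such predictors represent all mixtures of a set of concept remappings if and only if every confusion set is a vertex or an edge of the Boolean cube. Their proof passes through a factorisation lemma, a theorem on implicants, and a limit on the expressiveness of independent distributions. We replace these by one calculation. A fair coin between two concepts that differ in $d$ variables gives each probability $1/2$, while the independent distribution with the same mean gives each $2^{-d}$. So $d=1$, and parity rules out a third concept. We also derive their necessary condition for weak awareness directly from the definitions. The proofs use no earlier results.

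## 1. Introduction

A neurosymbolic (NeSy) predictor infers symbolic *concepts* from an input and runs a program on them to obtain a label. If only labels are supervised, it may predict every label correctly from the wrong concepts. Such a solution is called a *reasoning shortcut* (RS) (Marconato et al., 2023). When the data cannot exclude RSs, one can ask for a predictor that is *RS-aware*, meaning that it divides its belief among the competing solutions (Marconato et al., 2024).

**Example 1.** In the XOR MNIST task of van Krieken et al. (2025), the input shows two binary digits and the label is their XOR. Negating both digits leaves every label unchanged. On an input showing $(0,1)$, an RS-aware predictor should therefore hesitate between $(0,1)$ and $(1,0)$.

Many NeSy predictors take the concept variables to be independent given the input. Van Krieken et al. (2024) described the consequences of this assumption in terms of implicants. Building on that description, van Krieken et al. (2025) proved two theorems about independent models: a necessary condition for *weak* RS-awareness, and an exact characterisation of *complete* RS-awareness. They deduce the second from the first. Later work develops RS-aware predictors using symmetry groups (Zhapa-Camacho and Hoehndorf, 2026) and for description logics (Mashkova et al., 2026), but we know of no other proof of the two theorems.

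We show that the characterisation needs only the calculation that explains Example 1. It suffices to mix two solutions at a time.

**Contributions.** We **C1)** prove the characterisation of complete RS-awareness without implicants, auxiliary lemmas or the theorem on weak awareness. We **C2)** obtain the theorem on weak awareness from the same starting equation. As a by-product, we **C3)** show that one explicit mixture decides complete RS-awareness. Section 4 states the results, Section 5 compares the argument with earlier ones, and Appendix A contains the full proofs.

## 2. Background: NeSy predictors and RS-awareness

**Problem setup.** We use the setting of van Krieken et al. (2025). Concepts are vectors $\boldsymbol c\in\mathcal C=\{0,1\}^k$, and a program $\beta:\mathcal C\to\mathcal Y$ assigns them labels. The constraint for label $y$ is $\varphi_y(\boldsymbol c)=\mathbb 1[\beta(\boldsymbol c)=y]$.

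Under their assumptions A1 and A2, each input $\boldsymbol x$ determines a *ground-truth world* $\boldsymbol c^*=f^{-1}(\boldsymbol x)$ and has label $\beta(\boldsymbol c^*)$. Let $\mathcal S\subseteq\mathcal C$ be the set of worlds with positive probability, and let $\mathcal X$ be the set of inputs they generate. Thus $f^{-1}:\mathcal X\to\mathcal S$ is onto. As in the original proofs, conditional distributions are compared on these inputs.

**Reasoning shortcuts.** A *concept remapping* is a map $\alpha:\mathcal C\to\mathcal C$ with $\beta(\alpha(\boldsymbol c^*))=\beta(\boldsymbol c^*)$ for all $\boldsymbol c^*\in\mathcal S$. The remappings other than the identity are the RSs. Throughout, $\mathcal A=\{\alpha_1,\dots,\alpha_m\}$ is an arbitrary nonempty set of concept remappings.

**Definition 1.** For a probability vector $\boldsymbol\pi=(\pi_1,\dots,\pi_m)$, the *RS mixture* is

$$p_{\mathcal A,\boldsymbol\pi}(\boldsymbol c\mid\boldsymbol x)=\sum_{i=1}^m\pi_i\,\mathbb 1\big[\boldsymbol c=\alpha_i(f^{-1}(\boldsymbol x))\big].\tag{1}$$

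The *confusion set* of $\boldsymbol c^*\in\mathcal S$ is $\mathcal V_{\boldsymbol c^*}=\{\alpha_1(\boldsymbol c^*),\dots,\alpha_m(\boldsymbol c^*)\}$.

**Independence assumption.** The theorems concern the largest class of independent models.

**Definition 2.** The *universal conditionally independent (UCI)* class consists of the distributions

$$p_\mu(\boldsymbol c\mid\boldsymbol x)=\prod_{j=1}^k\mu(\boldsymbol x)_j^{\,c_j}\,\big(1-\mu(\boldsymbol x)_j\big)^{1-c_j},\tag{2}$$

where $\mu:\mathcal X\to[0,1]^k$ is any function and $0^0=1$.

**Definition 3.** A model class is *completely RS-aware* over $\mathcal A$ if it contains $p_{\mathcal A,\boldsymbol\pi}$ for every probability vector $\boldsymbol\pi$. It is *weakly RS-aware* over $\mathcal A$ if it contains $p_{\mathcal A,\boldsymbol\pi}$ for some $\boldsymbol\pi$ with all entries in $(0,1)$.

**Implicants.** The last definition is needed only for the theorem on weak awareness.

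**Definition 4.** Given an assignment of Boolean values to the variables in $D\subseteq\{1,\dots,k\}$, its *cover* is the set of concepts extending it. The assignment is an *implicant* of $\varphi_y$ if $\varphi_y=1$ on its cover.

## 3. Why does independence fail on XOR?

In Example 1, toss a fair coin between $(0,1)$ and $(1,0)$. The outcome has mean $(\frac12,\frac12)$. The only independent distribution with this mean gives $(0,1)$ probability $\frac14$, whereas the coin gives it $\frac12$. Van Krieken et al. (2025, Section 3.1) use this calculation as motivation.

The calculation does not depend on the program. Whichever two concepts the coin chooses between, the independent distribution picks up one factor $\frac12$ for each variable in which they differ. It can match the coin only if there is exactly one such factor. A completely RS-aware class must match the coin for every pair in a confusion set, and the cube has no three points that are pairwise adjacent.

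## 4. Pairs of remappings decide complete RS-awareness

We state both theorems of van Krieken et al. (2025, Section 4) at their original strength. The first restricts the shape of confusion sets under weak awareness.

**Theorem 1.** *Suppose the UCI class is weakly RS-aware over $\mathcal A$. Then, for each $\boldsymbol c^*\in\mathcal S$, the set $\mathcal V_{\boldsymbol c^*}$ is the cover of an implicant of $\varphi_{\beta(\boldsymbol c^*)}$.*

A single pair of remappings can separate weak awareness from complete awareness.

**Example 2.** Let $k=2$, let $\beta$ be constant, and let $\mathcal A$ consist of the four maps $\boldsymbol c\mapsto\boldsymbol c\oplus\boldsymbol t$ with $\boldsymbol t\in\{0,1\}^2$. The choice $\mu\equiv(\frac12,\frac12)$ represents their uniform mixture, so the UCI class is weakly RS-aware. However, a fair coin between $\boldsymbol t=(0,0)$ and $\boldsymbol t=(1,1)$ chooses between concepts that differ in two variables. So the class is not completely RS-aware.

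The characterisation says that such pairs are the only obstruction.

**Theorem 2.** *The UCI class is completely RS-aware over $\mathcal A$ if and only if, for each $\boldsymbol c^*\in\mathcal S$, the set $\mathcal V_{\boldsymbol c^*}$ consists of one concept, or of two concepts that differ in exactly one variable.*

Our proof uses a different coin for each pair. The next result, which is not needed for either theorem, replaces all these coins by one mixture.

**Proposition 3.** *Let $q$ be prime, and let $\boldsymbol\pi$ be a probability vector whose entries are positive integer multiples of $1/q$. If the UCI class contains $p_{\mathcal A,\boldsymbol\pi}$, then it is completely RS-aware over $\mathcal A$.*

Such a vector exists for every prime $q\ge m$. If $m$ is prime, the uniform vector will do.

## 5. Comparison with earlier arguments

**The original proof.** Table 1 compares the two proofs of Theorem 2. The original first determines the shape of the whole confusion set and then considers every distribution on it. Working with pairs removes both steps.

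**Table 1: Mixing two remappings removes the intermediate results.**

| Step | Van Krieken et al. (2025) | This paper |
|---|---|---|
| Preparation | An auxiliary remapping distribution and a factorisation lemma | Equal distributions have equal means |
| Shape of $\mathcal V_{\boldsymbol c^*}$ | Theorem 1, via Theorem 4.3 of van Krieken et al. (2024) and its proof | Not needed |
| Mixtures tested | All distributions on $\mathcal V_{\boldsymbol c^*}$, realised on a subfamily of $\mathcal A$ | Fair coins |
| Size of $\mathcal V_{\boldsymbol c^*}$ | The fact, stated without proof, that independent distributions cannot express every distribution on two or more free variables | $\frac12=2^{-d}$, and parity |
| Converse | A three-case definition of $\mu$ and two verifications | $\mu$ is the mean |

For Theorem 1 the gain is smaller. The key observation, that the support of an independent distribution is a cover, is the one used by van Krieken et al. (2024, 2025). We apply it first. The implicant property then holds by the definition of a remapping, so the factorisation lemma and the appeal to Theorem 4.3 both drop out.

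**Related ideas.** The underlying geometry predates its use in NeSy learning. Montúfar (2013, Lemma 7 and Section 4.1) records that the supports of binary product distributions are the faces of the cube, and that the sets on which every distribution is a product are its vertices and edges. He obtains this from the convex supports of exponential families.

The coin calculation is an elementary case of a familiar fact: a sum of two rank-one tensors has rank one only if all but at most one of their corresponding factors are proportional. The parity step is the usual proof that the cube is bipartite. Proposition 3 adapts the textbook observation that a uniform probability space of prime size has no nontrivial independent events. See Eisenberg and Ghosh (1987) for independence in uniform spaces.

## 6. Conclusion

The characterisation of complete RS-awareness follows from the XOR calculation, applied to each pair of remappings. The condition for weak RS-awareness follows by asking where the model and the mixture are positive. In particular, whenever independent models fail to be completely RS-aware, one input and two remappings witness the failure.

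## Appendix A. Proofs

Let $\boldsymbol x$ be any input and let $\boldsymbol c^*=f^{-1}(\boldsymbol x)$. Every world in $\mathcal S$ arises in this way. Write $\boldsymbol a_i=\alpha_i(\boldsymbol c^*)$, $\mathcal V=\{\boldsymbol a_1,\dots,\boldsymbol a_m\}$ and $\boldsymbol\mu=\mu(\boldsymbol x)$. By (1) and (2), the mixture and the model agree at $\boldsymbol x$ exactly when

$$\sum_{i=1}^m\pi_i\,\mathbb 1[\boldsymbol c=\boldsymbol a_i]\;=\;\prod_{j=1}^k\mu_j^{c_j}(1-\mu_j)^{1-c_j}\qquad\text{for all }\boldsymbol c\in\mathcal C.\tag{3}$$

**Theorem 1 (restated).** *If the UCI class is weakly RS-aware over $\mathcal A$, then each $\mathcal V_{\boldsymbol c^*}$ is the cover of an implicant of $\varphi_{\beta(\boldsymbol c^*)}$.*

*Proof.* By assumption, (3) holds for some $\boldsymbol\mu$ and some $\boldsymbol\pi$ with positive entries. Let $D=\{j:\mu_j\in\{0,1\}\}$. The left side is positive exactly when $\boldsymbol c\in\mathcal V$, and the right side exactly when $c_j=\mu_j$ for all $j\in D$. So $\mathcal V$ is the cover of the assignment $(\mu_j)_{j\in D}$. This assignment is an implicant because $\beta(\boldsymbol a_i)=\beta(\boldsymbol c^*)$ for every $i$. ∎

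**Theorem 2 (restated).** *The UCI class is completely RS-aware over $\mathcal A$ if and only if each $\mathcal V_{\boldsymbol c^*}$ consists of one concept, or of two concepts that differ in exactly one variable.*

*Proof.* ($\Rightarrow$) Suppose $\boldsymbol a_r,\boldsymbol a_s\in\mathcal V$ differ in $d\ge1$ variables. By assumption, (3) holds for some $\boldsymbol\mu$ when $\pi_r=\pi_s=\frac12$. Comparing the means of the two distributions gives $\boldsymbol\mu=(\boldsymbol a_r+\boldsymbol a_s)/2$. At $\boldsymbol c=\boldsymbol a_r$, the factors on the right are therefore $1$ where the two concepts agree and $\frac12$ where they differ. Thus

$$\tfrac12=2^{-d},\qquad\text{so}\qquad d=1.$$

In particular, the coordinate sums of any two distinct elements of $\mathcal V$ have opposite parity. Hence $|\mathcal V|\le2$.

($\Leftarrow$) Given $\boldsymbol\pi$, define $\mu(\boldsymbol x)=\sum_i\pi_i\boldsymbol a_i$ at each input $\boldsymbol x$. Choose $j$ such that all variables other than $c_j$ are constant on $\mathcal V$. Both sides of (3) fix those variables to their constant values, and both give the event $c_j=1$ probability $\mu_j$. So they are equal. ∎

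**Proposition 3 (restated).** *If $q$ is prime, all $\pi_i$ are positive integer multiples of $1/q$, and the UCI class contains $p_{\mathcal A,\boldsymbol\pi}$, then the class is completely RS-aware over $\mathcal A$.*

*Proof.* Comparing means in (3) gives $\boldsymbol\mu=\sum_i\pi_i\boldsymbol a_i$. Let $d$ be the number of variables that are not constant on $\mathcal V$, and evaluate (3) at any $\boldsymbol c\in\mathcal V$. Each constant variable contributes a factor $1$. Since all weights are positive, each other variable contributes a factor $n_j/q$ for some integer $0<n_j<q$. As $q$ is prime, the right side has denominator $q^d$ in lowest terms. The left side is an integer multiple of $1/q$, so $d\le1$. Theorem 2 now applies. ∎
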